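# Removing the threshold: polylogarithmic-query access to the weights of any Boolean halfspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *halfspace* is a function $f:\{+1,-1\}^n\to\{+1,-1\}$ of the form $f(x)=\mathrm{sign}(w\cdot x-\theta)$. A query to $f$ reveals the sign of an affine form at one vertex of the cube. Ron and Servedio showed that $\mathrm{poly}(\log n,1/\epsilon)$ adaptive queries suffice to test one particular property of the weights, that they all equal $\pm1$.

We show that, for every halfspace, sign queries can simulate *arbitrary linear measurements of the weights* at polylogarithmic cost, and that the simulation checks itself. Given any $f$, our algorithm either rejects or fixes an implicit affine function $\ell$ whose sign is $\epsilon$-close to $f$. With high probability it does not reject a halfspace. It can then evaluate $\ell$ at any point of $[-1,1]^n$, to inverse polynomial precision, with $\mathrm{poly}(\log n,1/\epsilon)$ queries. This has three consequences.

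- (Subclasses) For every class of halfspaces, testing it while accepting all nearby halfspaces is polynomially equivalent, up to factors of $\log n$, to adaptive linear sketching of the weights.
- (Robust testing) Halfspaces over the cube have a distribution-robust tester making $\mathrm{poly}(\log n,1/\epsilon)$ queries. A sublinear bound, $O(n^{2/3})$, was known only over Gaussian space.
- (Quantum learning) Halfspaces over the cube are properly learnable under the uniform distribution with $\mathrm{poly}(\log n,1/\epsilon)$ quantum membership queries. Over the cube, such a bound was known for the majority of a subset of the variables.

The proof uses degree-1 Fourier coefficients to refine estimates of block sums, down to the first scale at which the weights resemble a lattice. At that scale, rounding makes almost all of the estimates exactly linear.

## 1 Introduction

### 1.1 Background and motivation

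Learning a halfspace over $\{+1,-1\}^n$ takes $\Omega(n)$ queries, but Matulef, O'Donnell, Rubinfeld and Servedio [18] showed that testing whether a function is a halfspace takes only $\mathrm{poly}(1/\epsilon)$. Their tester sees the small weights only through a few aggregate statistics, and finer questions about the weights have proved harder.

The first such question was whether $f$ is a *signed majority*, meaning that all weights are $\pm1$ and $\theta=0$ [19]. Ron and Servedio [23] answered it with $\mathrm{poly}(\log n,1/\epsilon)$ adaptive queries. They also showed that $\Omega(\log n)$ adaptive queries, or $n^{\Omega(1)}$ non-adaptive ones, are necessary. Later, Belovs and Blais [5] (for very regular weights) and Chen, Servedio, Tan and Waingarten [9] (in general) obtained polylogarithmic bounds for testing whether a function promised to be a halfspace is monotone. Each of these algorithms is tailored to its property. They leave a general question open: *how much access to the underlying linear form do adaptive queries provide?*

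Over $\mathbb R^n$ the answer is easy, since binary search along a line locates the separating hyperplane to any precision. The cube contains no such lines, and two recent developments have been largely confined to real space.

- Chen, Ferreira Pinto, Harms and Servedio [6, 7] introduced *distribution-robust* testers. Such a tester may abstain when the input distribution is not the expected one, but its verdicts must be valid under every distribution. They gave a tester for halfspaces with respect to the Gaussian distribution making $O(n^{2/3})\cdot\mathrm{poly}(1/\epsilon)$ queries, and recorded the conjecture that the adaptive complexity there is $\Theta(\log n)$. We know of no earlier $o(n)$ bound for the cube. Fully distribution-free testing needs $\widetilde\Omega(n)$ queries [8].
- Krivcenko, Nguyen and de Wolf [17] learn halfspaces over $\mathbb R^n$ with $O(\log(n/\epsilon))$ quantum queries, and note that their method is unavailable on the cube. There they treat the majority of an unknown subset of the variables by a different method, improving on Belovs [4].

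### 1.2 Our results: Sign queries simulate linear measurements

Our main theorem answers the question above for all halfspaces, with no assumption on the weights.

**Theorem 1** *There are randomized algorithms* Prepare *and* Eval *with the following behavior.* Prepare *receives $\epsilon,\eta\in(0,1/4]$ and query access to an arbitrary $f:\{+1,-1\}^n\to\{+1,-1\}$. It makes at most $q=\mathrm{poly}(\log(n/\eta),1/\epsilon)$ adaptive queries, and either rejects or outputs a string $S$. With probability at least $9/10$, all of the following hold.*

1. *If $f$ is a halfspace, then* Prepare *does not reject.*
2. *If* Prepare *does not reject, then there is an affine $\ell:\mathbb R^n\to\mathbb R$, depending only on $f$ and $S$, such that*
$$\Pr_x[f(x)\ell(x)<1]\le\epsilon .$$
*For every $v\in[-1,1]^n$ and $\delta\in(0,1/2)$,* Eval$(S,v,\delta)$ *makes $O(q\log(1/\delta))$ queries and, with probability at least $1-\delta$, returns $\ell(v)$ to within $\pm\eta$.*
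3. *If $f(x)=\mathrm{sign}(w\cdot x-\theta)$ with $\|w\|_2=1$, $\|w\|_\infty\le1/q$ and $|\theta|\le1$, then the weight vector of $\ell$, scaled to unit length, is within Euclidean distance $\epsilon$ of $w$.*

*The running times are polynomial in $n$, $1/\epsilon$, $1/\eta$ and $\log(1/\delta)$.*

The algorithm sees far too few bits to write $\ell$ down. Nevertheless it can report any single weight of $\ell$, or any linear combination of the weights, and all its reports are consistent with one another. The lower bounds of [23] show that both adaptivity and $\Omega(\log n)$ queries are needed for this (Section 5.1).

Our first application concerns arbitrary classes $\mathcal C$. An *$(a,b)$-tester* accepts halfspaces within distance $a$ of $\mathcal C$ and rejects all functions that are $b$-far from $\mathcal C$. When $\mathcal C$ consists of halfspaces, it is in particular a tester in the usual sense. An *$(a,b)$-measurement algorithm* makes the same distinction for $\mathrm{sign}(\ell)$, given approximate values of an affine function $\ell$ (see Definition 1).

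**Theorem 2** *Let $\mathcal C$ be any class of $n$-variable Boolean functions, let $\epsilon,\eta\in(0,1/4]$, let $\epsilon\le a<b$, and let $m\ge1$.*

1. *An $(a,b)$-measurement algorithm with $m$ measurements of precision $\eta$ yields an $(a-\epsilon,b+\epsilon)$-tester with $\widetilde O(m)\cdot\mathrm{poly}(\log(n/\eta),1/\epsilon)$ queries.*
2. *An $(a,b)$-tester with $m$ queries yields an $(a-\epsilon,b+\epsilon)$-measurement algorithm with $O(m)$ measurements of precision $2^{-O(m)}$.*

Thus, up to the slack $\epsilon$, polylogarithmically many queries suffice if and only if polylogarithmically many linear measurements with polylogarithmically many bits of precision suffice.

**Theorem 3** *Halfspaces over $\{+1,-1\}^n$ have a distribution-robust tester with respect to the uniform distribution that uses $O(1/\epsilon)$ samples and $\mathrm{poly}(\log n,1/\epsilon)$ queries.*

**Theorem 4** *There is a quantum algorithm that makes $\mathrm{poly}(\log n,1/\epsilon)$ membership queries to an unknown halfspace $f$ over $\{+1,-1\}^n$, runs in time $\mathrm{poly}(n,1/\epsilon)$, and with probability at least $2/3$ outputs a halfspace that is $\epsilon$-close to $f$.*

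We have not optimized the exponents, which are large. The algorithm is not tolerant: it may reject a function that is only close to a halfspace.

### 1.3 A high-level discussion of the ideas behind the algorithm

Suppose we could compute a real-valued function $F$ that agrees with an affine function on most of the cube. We could then test this agreement, and recover the value at any point from values at random points. The difficulty is precision, because this recovery amplifies errors by a factor polynomial in $n$. Binary search along a path in the cube determines $w\cdot x$ only up to about one weight, which is much too coarse. Nor can $w\cdot x$ always be measured more finely, since slightly perturbing the weights of the majority of an odd number of variables does not change the function.

For majority, however, a coarse measurement can be rounded to an exact integer. We show that every regular halfspace behaves in one of these two ways: either it can be measured very finely, or its measurements can be rounded.

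Split the variables at random into $k$ blocks. For a point $x$, negating whole blocks of $x$ defines a halfspace in about $k$ variables, whose weights are the block sums of $w\cdot x$. We learn these weights iteratively. Given an estimate, we query only in a thin band around the estimated hyperplane, obtain more accurate degree-1 Fourier coefficients, and halve the error. This continues as long as the signed sums of the weights are spread smoothly at the current scale.

Let $\rho$ be the first scale at which smoothness is no longer guaranteed. If $\rho$ is a small enough inverse polynomial, we are done. Otherwise $w$ lies within Euclidean distance $\rho\cdot\mathrm{polylog}(n)$ of a lattice $d\,\mathbb Z^n$ with $d=\Theta(\rho)$.

Our error at this point is also $\rho\cdot\mathrm{polylog}(n)$, which exceeds the lattice spacing. The key fact is that this bound holds for the *Euclidean norm of the whole error vector* and *does not depend on $k$*. So only $\mathrm{polylog}(n)$ of the $k$ block sums are rounded wrongly. Taking $k$ to be a larger polylogarithm, we obtain exactly linear values for almost every block. We test each block and discard those that fail, which barely changes the halfspace.

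Several ingredients come from earlier work. Setting aside influential variables follows [18], and searching for a restriction with a prescribed bias follows [23]. Querying in a shrinking band is the idea of margin-based active learning [3], and recovering weights from degree-1 coefficients is the Chow parameters problem [22]. The scale $\rho$ is a version of the essential least common denominator of Rudelson and Vershynin [24]. Exact linearity on product domains was tested in [2, 10], and approximate linearity on numerical domains in [12]. Local correction of linear functions on the cube with $\widetilde O(\log n)$ queries is due to Amireddy et al. [1]. We prove the approximate versions that we need.

## 2 Preliminaries

### 2.1 Basic definitions and parameters

Points of the cube are uniformly distributed unless stated otherwise. We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$, and $\mathrm{sign}(0)=+1$. The *slope* of an affine function $\ell(x)=\ell_0+\omega\cdot x$ is its weight vector $\omega$. We write $\|\cdot\|$ for the Euclidean norm, and $w_A$ for $w$ with the coordinates outside $A$ set to zero. A vector is *$\lambda$-regular* if $\|w\|_\infty\le\lambda\|w\|$.

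**Definition 1 (Testers and measurement algorithms)** *Fix a class $\mathcal C$ and $\epsilon>0$. An $(a,b)$-*tester *queries a function $f$. It accepts if $f$ is a halfspace with $\mathrm{dist}(f,\mathcal C)\le a$, and rejects if $\mathrm{dist}(f,\mathcal C)>b$.*

*An $(a,b)$-*measurement algorithm *of precision $\eta$ has access to an affine $\ell$, scaled so that $\Pr_x[|\ell(x)|<1]\le\epsilon$. It adaptively submits points $v\in[-1,1]^n$ and receives arbitrary numbers within $\eta$ of $\ell(v)$. It accepts if $\mathrm{dist}(\mathrm{sign}(\ell),\mathcal C)\le a$, and rejects if this distance exceeds $b$. Both kinds of algorithm may err with probability $1/3$.*

**Definition 2 (Distribution-robust testing [6])** *A* distribution-robust halfspace tester *with respect to the uniform distribution queries $f$ and draws samples from an unknown distribution $\mathcal D$ on the cube. It accepts, rejects or abstains. With probability at least $3/4$:*

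- *it does not reject if $f$ is a halfspace;*
- *it does not accept if $\Pr_{x\sim\mathcal D}[f(x)\neq h(x)]>\epsilon$ for every halfspace $h$;*
- *it does not abstain if $\mathcal D$ is uniform.*

**Parameters.** For a sufficiently large absolute constant $C_0$, we fix
$$L=\Big\lceil C_0\log_2\frac n{\epsilon\eta}\Big\rceil,\qquad \beta=\frac1L,\qquad s_0=\frac\beta5,\qquad \zeta=L^32^{-L},$$
$$\tau=\frac\epsilon{100},\qquad\gamma=\tau^2,\qquad k=\Big\lceil\frac{L^7}{\gamma^4}\Big\rceil,\qquad K=k+1,\qquad\lambda=\frac1{k^2}.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$. We may therefore assume that $L$ exceeds any absolute constant, and that $2^{L/4}$ exceeds any fixed polynomial in $n,k,1/\eta$ that arises below.

### 2.2 Fourier coefficients

For a function $h$ on a cube, let $\chi(h)=\mathrm E_z[h(z)z]$ be the vector of its degree-1 coefficients $\widehat h(i)$. If $h$ is a halfspace with weights $w$, then $\widehat h(i)w_i\ge0$, and a coordinate that maximizes $|w_i|$ also maximizes $|\widehat h(i)|$.

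**Lemma 1 ([18]; see [23, Lemma 1])** *For any Boolean $f$ and $I\subseteq[n]$, one can estimate $\sum_{i\in I}\widehat f(i)^2$ to within $\pm\alpha$, with confidence $1-\delta$, using $O(\log(1/\delta)/\alpha^4)$ queries.*

**Lemma 2 ([11]; see [9, Theorem 2.9])** *If $h(x)=\mathrm{sign}(w\cdot x-\theta)$ and $|\mathrm E[h]|\le1-\alpha$, then $\max_i|\widehat h(i)|=\Omega(\alpha\|w\|_\infty/\|w\|)$.*

We also use small-set expansion [21, Chapter 9]. If a subset $X$ of the cube has measure $p$, and $x,z$ are $1/2$-correlated uniform points, then $\Pr[x\in X,\ z\in X]\le p^{4/3}$.

### 2.3 Results from probability

Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, every $\lambda$-regular unit vector $w$ satisfies $|\Pr[w\cdot x\le t]-\Phi(t)|\le\lambda$ for all $t$.

Esseen's inequality [13] states that for every real random variable $X$ and every $\rho>0$,
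$$\sup_t\Pr[|X-t|\le\rho]=O\Big(\rho\int_0^{1/\rho}|\mathrm E\,e^{i\xi X}|\,d\xi\Big).\tag{1}$$

An affine function $\ell$ on the cube satisfies $\mathrm E[\ell^4]\le3\mathrm E[\ell^2]^2$. The Paley–Zygmund inequality then gives $\Pr[\ell^2\ge\mathrm E[\ell^2]/4]\ge3/16$. Hence, if $\omega$ is the slope of $\ell$,
$$\Pr[|\ell|\le t]\ge0.9\quad\Longrightarrow\quad\|\omega\|\le2t.\tag{2}$$

Finally we use the $\epsilon$-net theorem [15]. For a family of sets of VC dimension $D$, a sample of size $O((D/\tau)\log(1/\tau))$ meets every member of measure greater than $\tau$, with probability at least $0.999$.

## 3 Useful Technical Claims

### 3.1 The degree-1 coefficients of a smooth halfspace

**Definition 3 (Smooth vectors)** *Let $2^{-L}\le\rho\le\beta^3$, and write $Y_b(\xi)=\sum_j\sin^2(\xi b_j)$. A unit vector $b\in\mathbb R^K$ is $\rho$-*smooth *if $\|b\|_\infty\le\beta/2$ and*
$$\int_{1/\beta}^{1/\rho}e^{-Y_b(\xi)/2}\,d\xi\le\rho .$$

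For $c\in\mathbb R^K$ with $\|c\|_\infty\le\beta$, put $\varphi_c(\xi)=\prod_j\cos(\xi c_j)$. Define a scalar $\kappa(c)$ and a vector $R(c)$ by
$$\kappa(c)=\frac2\pi\int_0^{1/\beta}\varphi_c(\xi)\,d\xi,\qquad R(c)_j=\frac2\pi\int_0^{1/\beta}\varphi_c(\xi)\Big(\frac{\tan(\xi c_j)}\xi-c_j\Big)d\xi .$$
We will show that $\kappa(b)b+R(b)$ is a very accurate formula for the degree-1 coefficients of $\mathrm{sign}(b\cdot z)$. First we check that the correction term $R$ is small and varies slowly.

**Lemma 3** *Suppose $\|c\|_\infty\le\beta$ and $1/2\le\|c\|\le2$. Then $\|R(c)\|=O(\beta^2)$, and the Jacobian of $R$ at $c$ has operator norm $O(\beta^2)$. If $\|c\|=1$, then $\kappa(c)\ge1/2$.*

**Proof:** For $|u|\le1$ we have $0<\cos u\le e^{-u^2/2}$, $|\tan u|\le2|u|$ and $|\tan u-u|\le|u|^3$. So for $0\le\xi\le1/\beta$,
$$0<\varphi_c(\xi)\le e^{-\xi^2/8}\qquad\text{and}\qquad\|\nabla_c\varphi_c(\xi)\|\le4\xi^2e^{-\xi^2/8},$$
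where the second bound uses $\partial\varphi_c/\partial c_j=-\xi\tan(\xi c_j)\varphi_c$.

The vector $(\tan(\xi c_j)/\xi-c_j)_j$ has norm at most $2\xi^2\beta^2$. Its Jacobian is diagonal, with entries $\tan^2(\xi c_j)\le4\xi^2\beta^2$. Both bounds on $R$ follow by the product rule and integration.

If $\|c\|=1$, then $\varphi_c(\xi)\ge1-\xi^2/2$ on $[0,1]$, so $\kappa(c)\ge\frac2\pi\cdot\frac56>\frac12$. ■

The error in the next lemma does not grow with the dimension $K$. This is what will make rounding possible.

**Lemma 4** *Let $b$ be $\rho$-smooth, and let $h:\{+1,-1\}^K\to\{+1,-1\}$ equal $\mathrm{sign}(b\cdot z)$ whenever $b\cdot z\ne0$. Then:*

1. *$\Pr[|b\cdot z|\le r]=O(r)$ for every $r\ge\rho$.*
2. *$\|\chi(h)-\kappa(b)b-R(b)\|=O(\rho\sqrt L)$.*

**Proof:** Since $|\cos u|\le e^{-(\sin^2u)/2}$, we have $|\varphi_b(\xi)|\le e^{-Y_b(\xi)/2}$ for all $\xi$. Also $|\varphi_b(\xi)|\le e^{-\xi^2/2}$ for $\xi\le1/\beta$. Thus $\int_0^{1/\rho}|\varphi_b|=O(1)$. Part 1 follows from (1), by covering $[-r,r]$ with $O(r/\rho)$ intervals of length $2\rho$.

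For part 2, fix an infinitely differentiable even function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let
$$\sigma(u)=\frac2\pi\int_0^1\vartheta(\xi)\frac{\sin(\xi u)}\xi\,d\xi .$$
The function $\sigma$ is odd. Its derivative $\frac1\pi\int_{\mathbb R}\vartheta(\xi)e^{i\xi u}d\xi$ is a Schwartz function with integral $2$. Hence $|\sigma(u)-\mathrm{sign}(u)|=O((1+|u|)^{-2})$. We write $h(z)=\sigma(b\cdot z/\rho)+\Delta(z)$ and treat the two terms separately.

Using $\mathrm E[z_j\sin(\xi\, b\cdot z)]=\sin(\xi b_j)\prod_{l\ne j}\cos(\xi b_l)$, we get
$$\mathrm E[z_j\,\sigma(b\cdot z/\rho)]=\frac2\pi\int_0^{1/\rho}\vartheta(\rho\xi)\frac{\sin(\xi b_j)}\xi\prod_{l\ne j}\cos(\xi b_l)\,d\xi .$$
On $[0,1/\beta]$ we have $\vartheta(\rho\xi)=1$, so this range contributes exactly $\kappa(b)b_j+R(b)_j$. On the remaining range the integrand has absolute value at most $|b_j|e^{1/2}e^{-Y_b(\xi)/2}$. That range therefore contributes $O(\rho|b_j|)$ to coordinate $j$, which is a vector of norm $O(\rho)$.

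Next, $|\Delta(z)|=O((1+|b\cdot z|/\rho)^{-2})$ for all $z$, including those with $b\cdot z=0$. Summing part 1 over dyadic ranges of $|b\cdot z|$ gives $\mathrm E|\Delta|=O(\rho)$. We finish as in the usual proof of the level-1 inequality. For a unit vector $u$, split according to whether $|u\cdot z|\le2\sqrt L$. The Cauchy–Schwarz and Hoeffding inequalities give
$$|\mathrm E[\Delta(z)\,u\cdot z]|\le2\sqrt L\;\mathrm E|\Delta|+O\Big(\Pr\big[|u\cdot z|>2\sqrt L\big]^{1/2}\Big)=O(\rho\sqrt L+e^{-L}).$$
Since $\rho\ge2^{-L}$, it follows that $\|\chi(\Delta)\|=O(\rho\sqrt L)$. ■

### 3.2 Block sums are smooth down to the lattice scale

A *random partition* $A_1,\dots,A_k$ of a set places each element in an independent, uniformly chosen block.

**Lemma 5** *For every $\lambda$-regular unit vector $w\in\mathbb R^m$ there is a $\rho\in[2^{1-L},4\lambda]$ with the following properties.*

1. *Either $\rho=2^{1-L}$, or $w=\frac{\pi\rho}4(u+e)$ for some $u\in\mathbb Z^m$ and $\|e\|\le L/4$.*
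2. *Let $s\in[\beta/6,\beta/4]$. For a random partition of $[m]$ and a uniform $x$, let $a=(s,w_{A_1}\cdot x,\dots,w_{A_k}\cdot x)$. With probability $1-O(L^4/k)$, we have $1/2\le\|a\|\le2$ and $\|a\|_\infty\le\beta/4$, and $a/\|a\|$ is $\rho$-smooth.*

**Proof:** Put $\psi(\xi)=\sum_i\sin^2(2\xi w_i)$ and $M=L^2/4$. Let $\xi^*$ be the least $\xi\in[1/(2\lambda),2^L]$ with $\psi(\xi)\le M$, or $2^L$ if there is none. Set $\rho=2/\xi^*$.

Suppose $\xi^*<2^L$. Write $2\xi^*w_i/\pi=u_i+e_i$ with $u_i\in\mathbb Z$ and $|e_i|\le1/2$. Then $M\ge\sum_i\sin^2(\pi e_i)\ge4\|e\|^2$, which proves part 1.

For part 2, index $a$ by $0,\dots,k$. Expanding the moments gives
$$\mathrm E\Big[\Big(\sum_{j\ge1}a_j^2-1\Big)^2\Big]\le\frac2k,\qquad\mathrm E\Big[\sum_{j\ge1}a_j^4\Big]\le\lambda^2+\frac3k .$$
By Markov's inequality, the bounds on $\|a\|$ and $\|a\|_\infty$ fail with probability $O(L^4/k)$. When they hold, $b=a/\|a\|$ satisfies $\|b\|_\infty\le\beta/2$, and a change of variable gives
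$$\int_{1/\beta}^{1/\rho}e^{-Y_b(\xi)/2}d\xi\le2\int_{L/2}^{\xi^*}e^{-Y_a(\xi)/2}d\xi.\tag{3}$$
For $\xi\le1/(2\lambda)$ we have $|2\xi w_i|\le1$ and hence $\psi(\xi)\ge2\xi^2$. Together with the choice of $\xi^*$, this shows that $\psi\ge M$ throughout $[L/2,\xi^*]$. Fix $\xi$ in this interval, and put $p_i=\sin^2(2\xi w_i)$ and $\psi_j=\sum_{i\in A_j}p_i$.

First condition on the partition. The variables $a_1,\dots,a_k$ are then independent, and
$$\mathrm E\cos(2\xi a_j)=\prod_{i\in A_j}\cos(2\xi w_i)\le e^{-\psi_j/2}.$$
So $\mathrm E\sin^2(\xi a_j)\ge(1-e^{-\psi_j/2})/2\ge\min(1,\psi_j)/6$. Since $e^{-t/2}\le1-t/3$ on $[0,1]$, we obtain
$$\mathrm E_x\big[e^{-Y_a(\xi)/2}\big]\le e^{-Z/18},\qquad\text{where } Z=\sum_j\min(1,\psi_j).$$

Now we bound $Z$ from below. Choose $I\subseteq[m]$ with $\sum_{i\in I}p_i\in[M,M+1]$, and place its elements in blocks one at a time. Call $i$ *wasted* if the earlier elements in its block already have total $p$-mass at least $1$. Whatever the history, this has probability at most $(M+1)/k\le1/100$. The total wasted mass $V$ therefore satisfies
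$$\mathrm E[e^V]\le\prod_{i\in I}(1+p_i/50)\le e^{(M+1)/50},$$
so $\Pr[V\ge M/2]\le e^{-M/4}$. The unwasted mass in block $j$ is at most $\min(2,\psi_j)$. Hence $V<M/2$ implies $Z\ge M/4$.

Altogether $\mathrm E[e^{-Y_a(\xi)/2}]\le2e^{-M/72}$. By Markov's inequality, the right side of (3) exceeds $2^{-L}$ with probability at most $4^{L+1}e^{-L^2/288}\le1/k$. ■

### 3.3 Testing and correcting approximately affine functions

A *random square* consists of independent uniform points $x,y$, together with the points $z,z'$ obtained by exchanging $x_i$ and $y_i$ independently with probability $1/2$ for each $i$. Write
$$\square F=F(x)+F(y)-F(z)-F(z').$$
This vanishes when $F$ is affine. The points $z,z'$ are independent and uniform, and each is $1/2$-correlated with each of $x,y$. Therefore
$$\mathrm E[(\square F)^2]=\sum_{U\ne\emptyset}\big(4-8\cdot2^{-|U|}\big)\widehat F(U)^2\ge2\sum_{|U|\ge2}\widehat F(U)^2.\tag{4}$$

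**Lemma 6** *Let $\delta>0$ be at most a sufficiently small absolute constant. If $F:\{+1,-1\}^m\to\mathbb R$ satisfies $\Pr[|\square F|>\zeta]\le\delta$, then some affine $\ell$ satisfies $\Pr[|F-\ell|>\zeta/\sqrt\delta]\le5000\delta$.*

**Proof:** Let $p=5000\delta$, and call $t$ *achievable* if $\Pr[|F-\ell|>t]\le p$ for some affine $\ell$. All sufficiently large $t$ are achievable. So it is enough to show that if $t\ge\zeta/\sqrt\delta$ is achievable, then so is $t/2$.

Let $\ell$ witness $t$, and put $G=F-\ell$ and $X=\{x:|G(x)|>t\}$. Suppose that $|G(x)|>4t$ and $|\square G|\le\zeta$. Then $X$ contains $x$ and at least one of $y,z,z'$. By small-set expansion,
$$\Pr[|G|>4t]\le\delta+p^2+2p^{4/3}\le2\delta .$$

Let $G'$ equal $G$ where $|G|\le4t$, and $0$ elsewhere. Then $|\square G'|\le16t$ always, and $|\square G'|\le\zeta$ except with probability $9\delta$. Let $\ell'$ be the part of $G'$ of degree at most $1$. By (4),
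$$\mathrm E[(G'-\ell')^2]\le(\zeta^2+2304\,\delta t^2)/2 .$$
Chebyshev's inequality now gives
$$\Pr[|F-\ell-\ell'|>t/2]\le2\delta+2\zeta^2/t^2+4608\delta\le p.\qquad■$$

**Definition 4 (Decodable functions)** *A function $F:\{+1,-1\}^m\to\mathbb R$, where $m\le n$, is* decodable with slope $\omega$ *if $\|\omega\|\le6$ and some affine $\ell$ with slope $\omega$ satisfies $\Pr[|F-\ell|>L\zeta]\le5000/L^2$.*

For $N\in\{0,\dots,2^B-1\}^m$ and $0\le t<B$, let $x^t(N)$ be the point whose $i$-th coordinate is $+1$ exactly when bit $t$ of $N_i$ is $1$. Define
$$P_F(N)=\sum_{t=0}^{B-1}2^{t-1}F(x^t(N)).$$

**Lemma 7** *Let $F$ be decodable with slope $\omega$.*

1. *For each $B$ there is a number $p_0$ such that $|P_F(N)-p_0-\omega\cdot N|\le2^{B-1}L\zeta$ for all but a $5000B/L^2$ fraction of the vectors $N$.*
2. *For any $v\in[-1,1]^m$, one can compute $\omega\cdot v$ to within $\pm21nL\zeta$, with probability at least $3/4$, from $4L$ values of $F$.*

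**Proof:** If $\ell$ is affine with slope $\omega$, then $P_\ell(N)-\omega\cdot N$ is constant. If $N$ is uniform, so is each $x^t(N)$. A union bound gives part 1.

For part 2, round $2^Lv$ to an integer vector $v'$, and let $B=\lceil\log_2(10n2^L)\rceil\le2L$. Draw $N$ uniformly, let $N'=N+v'\bmod2^B$, and output $2^{-L}(P_F(N')-P_F(N))$. The vector $N'$ is also uniform, and $N'-N=v'$ except with probability $1/10$. So except with probability $1/10+20000/L\le1/4$, the error is at most $2^{B-L}L\zeta+2^{-L}\|\omega\|_1\le21nL\zeta$. ■

## 4 A Polylogarithmic-Query Algorithm for Evaluating the Linear Form

### 4.1 An overview of the construction

The construction has three layers.

- Algorithm 1 learns a halfspace in $K$ variables as accurately as its smoothness allows. It does not need to know $\rho$.
- Algorithm 2 uses it to measure the block sums of a regular halfspace $\mathrm{sign}(w\cdot x+s)$. Queries determine weights only up to scale, so the small fixed offset $s$ serves as the unit of measurement for all $x$.
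- Algorithm 3 reduces an arbitrary halfspace to two halfspaces of this kind and a small explicit set of influential variables.

We describe the algorithms using real arithmetic, and discuss running time in the proof of Theorem 1.

### 4.2 Two subroutines

#### 4.2.1 Recovering the weights of a smooth halfspace

**Algorithm 1: Procedure for recovering a smooth weight vector**

**Input:** query access to $h:\{+1,-1\}^K\to\{+1,-1\}$.

1. Average $h(z)z$ over $K^4$ uniform points, and scale the result to a unit vector $c^0$. If this is impossible, or if $\|c^0\|_\infty>\beta$, return $0$.
2. For $i=0,\dots,L-1$, with $r_i=2^{-i-1}\beta$:
   - (a) Let $\mathcal B=\{z:|c^i\cdot z|\le\sqrt K\,r_i\}$. Let $\bar z$ be the average of $h(z)z$ over $K^4$ uniform points of $\mathcal B$, or $0$ if $\mathcal B$ is empty.
   - (b) Compute $\widetilde\chi=\mathrm E\big[\mathbf 1_{z\notin\mathcal B}\,\mathrm{sign}(c^i\cdot z)z\big]+\Pr[\mathcal B]\,\bar z$. This needs no further queries.
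   - (c) Scale $\widetilde\chi-R(c^i)$ to a unit vector $c^{i+1}$. If this is impossible, or if $\|c^{i+1}\|_\infty>\beta$, or if $\|c^{i+1}-c^i\|>2r_i$, return $c^i$.
3. Return $c^L$.

**Lemma 8** *Algorithm 1 makes at most $(L+1)K^4$ queries. If $b$ and $h$ are as in Lemma 4, then with probability at least $1-1/k$ its output $c$ satisfies $\|c-b\|=O(\rho\sqrt L)$.*

**Proof:** The query bound is clear. By Hoeffding's inequality, each empirical average is within Euclidean distance $1/K$ of its expectation, except with probability $2Ke^{-K/2}$. Assume this holds for all $L+1$ averages. Since $\kappa(b)\ge1/2$, every nonzero vector $v$ satisfies
$$\big\|v/\|v\|-b\big\|\le4\|v-\kappa(b)b\|.\tag{5}$$
By Lemmas 3 and 4, the average in Step 1 is within $O(\beta^2+\rho\sqrt L+1/K)=O(\beta^2)$ of $\kappa(b)b$. Hence $\|c^0-b\|\le r_0$, and the algorithm reaches Step 2.

Let $C_1$ be a large absolute constant, and let $i^*$ be the least index with $r_{i^*}<C_1\rho\sqrt L$. Since $\rho\ge2^{-L}$, we have $i^*\le L$. We show by induction that, for all $i\le i^*$, the algorithm reaches $c^i$ and $\|c^i-b\|\le r_i$.

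Suppose this holds for some $i<i^*$. Then $|c^i\cdot z-b\cdot z|\le\sqrt K\,r_i$ for all $z$. So $h(z)=\mathrm{sign}(c^i\cdot z)$ outside $\mathcal B$, and $\Pr[\mathcal B]=O(\sqrt K\,r_i)$ by part 1 of Lemma 4. It follows that $\|\widetilde\chi-\chi(h)\|=O(r_i/\sqrt K)$.

Lemma 3 applies along the segment from $b$ to $c^i$, so $\|R(c^i)-R(b)\|=O(\beta^2r_i)$. With part 2 of Lemma 4, we get
$$\|\widetilde\chi-R(c^i)-\kappa(b)b\|=O\big(r_i/\sqrt K+\beta^2r_i+\rho\sqrt L\big)\le r_i/10 .$$
By (5), $\|c^{i+1}-b\|\le0.4r_i<r_{i+1}$. In particular no stopping condition in Step 2(c) is met, and the induction is complete.

After index $i^*$, the stopping rule limits the total movement to $\sum_{i\ge i^*}2r_i\le4r_{i^*}$. So $\|c-b\|\le5r_{i^*}=O(\rho\sqrt L)$. ■

#### 4.2.2 Measuring a regular halfspace

Let $\mathcal G$ be the set of positive multiples of $4^{-L}$ that are at most $4\lambda$. These are the candidate lattice spacings.

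**Algorithm 2: Procedure for constructing decodable block functions**

**Input:** query access to $g:\{+1,-1\}^m\to\{+1,-1\}$, where $m\le n$.

1. Choose a *seed*, consisting of a random partition $A_1,\dots,A_k$ of $[m]$ and one string of random coins for Algorithm 1. The seed defines the following deterministic functions of $x\in\{+1,-1\}^m$.
   - (a) Let $h_x(z_0,\dots,z_k)=z_0\,g(x')$, where $x'_i=z_0z_jx_i$ for $i\in A_j$.
   - (b) Let $c=(c_0,\dots,c_k)$ be the output of Algorithm 1 on $h_x$. For $j\in[k]$, let $\alpha_j(x)$ be $s_0c_j/c_0$ clipped to $[-1,1]$, or $0$ if $c_0=0$.
   - (c) For $d\in\mathcal G$, let $F_{j,d}(x)$ be the multiple of $d$ nearest to $\alpha_j(x)$.
2. Draw $L^6$ random squares and compute the vector $\alpha$ at all their points. The pair $(j,d)$ *passes* if $|\square F_{j,d}|>\zeta$ on at most a $3/(4L^2)$ fraction of the squares.
3. Let $J$ be the set of $j$ for which some pair $(j,d)$ passes. For each $j\in J$ choose such a $d$, and let $F_j=F_{j,d}$. Output the seed and these choices.

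One run of Algorithm 1 evaluates all the functions $F_{j,d}$ at a point. So the size of $\mathcal G$ does not affect the number of queries, which is $\mathrm{poly}(k)$.

Call $g$ *calibrated* if $g(x)=\mathrm{sign}(w\cdot x+s)$ for a $\lambda$-regular unit vector $w$ and an offset with $|s-s_0|\le\gamma s_0$. In that case put $w'=(s_0/s)w$, so that $\|w'-w\|\le2\gamma$.

**Lemma 9** *Let $g$ be calibrated, and let the seed and $x$ be random.*

1. *With probability $1-O(L^4/k)$, every $j$ satisfies $|\alpha_j(x)-w'_{A_j}\cdot x|\le4\lambda L^2$.*
2. *There are $d\in\mathcal G$ and $w^\circ\in\mathbb R^m$, depending only on $w$ and $s$, such that the expected number of $j$ with $|F_{j,d}(x)-w^\circ_{A_j}\cdot x|>\zeta/4$ is $O(L^4)$.*

**Proof:** Take $\rho$ and $a$ from Lemma 5, and let $b=a/\|a\|$. By construction, $h_x(z)=\mathrm{sign}(b\cdot z)$ whenever $b\cdot z\ne0$. Let $\mathcal E$ be the event that the conclusions of Lemma 5(2) and Lemma 8 both hold. It has probability $1-O(L^4/k)$.

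On $\mathcal E$ we have $b_0\ge\beta/12$ and $\|c-b\|=O(\rho\sqrt L)$, so $c_0\ge\beta/24$. Therefore $\|c/c_0-b/b_0\|=O(\rho\sqrt L/\beta^2)$. Moreover $s_0b_j/b_0=w'_{A_j}\cdot x$ lies in $[-1,1]$, so clipping cannot increase the error. Multiplying by $s_0=\beta/5$, we find that on $\mathcal E$,
$$\sum_{j=1}^k\big(\alpha_j(x)-w'_{A_j}\cdot x\big)^2\le\rho^2L^4.\tag{6}$$
Since $\rho\le4\lambda$, this proves part 1. For part 2 there are two cases.

*Case 1: $\rho=2^{1-L}$.* Take $d=4^{-L}$ and $w^\circ=w'$. On $\mathcal E$, every $j$ has error at most $\rho L^2+d\le\zeta/4$. The expected number of exceptions is thus at most $k\Pr[\neg\mathcal E]=O(L^4)$.

*Case 2: $\rho>2^{1-L}$.* By Lemma 5(1), $w'=d'(u+e)$, where $u\in\mathbb Z^m$, $\|e\|\le L/4$, and $d'=(s_0/s)\pi\rho/4$. Also $\|u\|\le4/(\pi\rho)+L\le2^L$. Let $d$ be the multiple of $4^{-L}$ nearest to $d'$, and let $w^\circ=du$. Then $\rho/3\le d\le\rho$, so $d\in\mathcal G$, and
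$$\|w^\circ-w'\|\le4^{-L}\|u\|+d'\|e\|\le\rho L .$$
For every partition, $\mathrm E_x\sum_j((w^\circ-w')_{A_j}\cdot x)^2=\|w^\circ-w'\|^2$. Combining this with (6),
$$\mathrm E\Big[\mathbf 1_{\mathcal E}\sum_j\big(\alpha_j(x)-w^\circ_{A_j}\cdot x\big)^2\Big]\le4\rho^2L^4 .$$
Each $w^\circ_{A_j}\cdot x$ is a multiple of $d$. So $F_{j,d}(x)$ equals it exactly, unless $|\alpha_j(x)-w^\circ_{A_j}\cdot x|\ge d/2\ge\rho/6$. The expected number of such $j$ is at most $144L^4+k\Pr[\neg\mathcal E]=O(L^4)$. ■

**Lemma 10** *Algorithm 2 has the following properties.*

1. *For every $g$, with probability at least $1-2^{-L}$, each $F_j$ with $j\in J$ is decodable with some slope $\omega_j$.*
2. *If $g$ is calibrated, then with probability at least $0.99$ we also have $\|\sum_{j\in J}\omega_j-w\|\le4\gamma$.*

**Proof:** Fix the seed. There are at most $k4^L$ pairs $(j,d)$. For each pair, the observed fraction in Step 2 is within $1/(4L^2)$ of $\Pr[|\square F_{j,d}|>\zeta]$, except with probability $2e^{-L^2/8}$. So with probability at least $1-2^{-L}$ this holds for all pairs, and we assume that it does.

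Each passing pair then satisfies the hypothesis of Lemma 6 with $\delta=1/L^2$. This gives an affine $\ell_j$ with $\Pr[|F_j-\ell_j|>L\zeta]\le5000/L^2$. Since $|F_j|\le2$, (2) shows that its slope has norm at most $6$. This proves part 1.

For part 2, take $d$ and $w^\circ$ from Lemma 9, and let
$$e_j=\Pr_x\big[|F_{j,d}(x)-w^\circ_{A_j}\cdot x|>\zeta/4\big].$$
Note that $\mathrm E\sum_j\|w_{A_j}\|^4\le\lambda^2+1/k$. By Markov's inequality, with probability at least $0.995$ the seed has all of the following properties:

- $\sum_je_j=O(L^4)$;
- $\sum_j\|w_{A_j}\|^4=O(1/k)$;
- the conclusion of Lemma 9(1) holds for at least $99\%$ of the points $x$.

If $e_j\le1/(8L^2)$, then $\Pr[|\square F_{j,d}|>\zeta]\le1/(2L^2)$, so $j\in J$. Hence only $O(L^6)$ blocks lie outside $J$. By Cauchy–Schwarz,
$$\Big\|\sum_{j\notin J}w'_{A_j}\Big\|^2=O\Big(\sqrt{L^6/k}\Big)\le\gamma^2 .$$

Now let $j\in J$. Whichever spacing was chosen, $|F_j-\alpha_j|\le2\lambda$. So $|\ell_j(x)-w'_{A_j}\cdot x|\le7\lambda L^2$ for at least $90\%$ of the points $x$, and (2) gives $\|\omega_j-w'_{A_j}\|\le14\lambda L^2$. Altogether,
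$$\Big\|\sum_{j\in J}\omega_j-w\Big\|\le14k\lambda L^2+\gamma+\|w'-w\|\le4\gamma.\qquad■$$

### 4.3 The Algorithm

All estimates below, including the calls to Eval, are made with enough confidence that they are simultaneously accurate with probability at least $0.999$. In the proofs we assume that they are.

**Algorithm 3: Prepare**

1. *Find the influential variables.* Starting from $[n]$, repeatedly halve intervals until they are singletons. For each interval $I$, estimate $\sum_{i\in I}\widehat f(i)^2$ to within $\lambda^4/4$ by Lemma 1, and keep $I$ only if the estimate is at least $3\lambda^4/4$. Reject if more than $2/\lambda^4$ intervals are ever held at once. Let $H$ be the set of surviving coordinates, and let $T=[n]\setminus H$. For $y\in\{+1,-1\}^H$, let $f_y$ be the corresponding restriction of $f$, and let $\mu(y)=\Pr[f_y=+1]$.
2. *Decide whether the other variables matter.* Estimate $\mu(y)$ to within $\tau/2$ for $\lceil10/\tau\rceil$ random $y$. If some $y^*$ has its estimate in $[3\tau/2,1-3\tau/2]$, call the run *regular*. Otherwise call it *degenerate* and skip Step 3.
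3. *Calibrate and measure.* Split $T$ at random into $T_1$ and $T_2$, and let $\nu=\gamma s_0/10$. For $i=1,2$:
   - (a) Try $k$ random assignments to $T_{3-i}$. For each, estimate to within $\nu/2$ the probability that the resulting restriction of $f_{y^*}$ equals $+1$.
   - (b) Let $g_i$ be a restriction whose estimate is within $\nu$ of $\Phi(s_0)$. Reject if there is none.
   - (c) Run Algorithm 2 on $g_i$.
4. *Fit the influential variables.* Draw $O((|H|+1)\tau^{-1}\log(1/\tau))$ random $y$, and compute estimates $\widetilde\mu(y)$ of $\mu(y)$ to within $\tau$. By linear programming, find an affine function $\widetilde t$ of $y$ that meets the following constraints at all these points. Reject if there is none.
   - In a regular run, $|\Phi(\widetilde t(y))-\widetilde\mu(y)|\le2\tau$. This confines $\widetilde t(y)$ to an interval.
   - In a degenerate run, $\widetilde t(y)\le-1$ if $\widetilde\mu(y)\le1/4$, and $\widetilde t(y)\ge1$ if $\widetilde\mu(y)\ge3/4$.
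5. *Check.* Let $S$ record all the choices above. Call Eval at $O(1/\epsilon)$ uniform points $x$. Reject if $f(x)\cdot\mathrm{Eval}(x)<3/2$ for more than an $\epsilon/2$ fraction of them. Otherwise output $S$.

**The function $\ell$ and the procedure Eval.** By Lemma 10(1), except with probability $2^{1-L}$, all of the at most $2k$ functions $F_j$ produced in Step 3 are decodable. Fix a slope for each, and regard these slopes as vectors in $\mathbb R^T$. Let $\omega$ be their sum divided by $\sqrt2$. In a degenerate run, let $\omega=0$. Define
$$\ell(v)=\frac2\tau\big(\widetilde t(v_H)+\omega\cdot v_T\big).\tag{7}$$
Eval computes $\widetilde t(v_H)$ directly. It obtains $\omega\cdot v_T$ by applying Lemma 7(2) to each $F_j$, taking the median of $O(\log(k/\delta))$ repetitions. With probability at least $1-\delta$, its total error is $O(knL\zeta/\tau)\le\eta$.

**Lemma 11 (Completeness)** *If $f$ is a halfspace, then with probability at least $0.95$ Algorithm 3 does not reject and part 3 of Theorem 1 holds.*

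**Proof:** Write $f(x)=\mathrm{sign}(w\cdot x-\theta)$ and $t(y)=w_H\cdot y-\theta$. By Parseval's identity, Step 1 does not reject. The set $H$ contains every $i$ with $|\widehat f(i)|\ge\lambda^2$, and no $i$ with $|\widehat f(i)|<\lambda^2/2$. Except with probability $0.002$, the outcome of Step 2 is representative in the following sense:

- if the run is degenerate, then $\Pr_y[2\tau\le\mu(y)\le1-2\tau]\le\tau$;
- if the run is regular, then $\Pr_y[\tau\le\mu(y)\le1-\tau]\ge\tau/10^4$.

In both cases we will show that the algorithm reaches Step 5 with
$$\Pr_x[f(x)\ell(x)<2]\le7\tau.\tag{8}$$
Since $7\tau<\epsilon/10$ and $\eta\le1/4$, Step 5 then rejects with probability at most $0.001$.

To analyze Step 4, consider any fixed functions $U^-,U^+$ from $\{+1,-1\}^H$ to $[-\infty,\infty]$. As $\widetilde t$ ranges over affine functions, the sets
$$\{y:\widetilde t(y)<U^-(y)\}\cup\{y:\widetilde t(y)>U^+(y)\}$$
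form a family of VC dimension $O(|H|+1)$. So with probability $0.999$, every such set that misses the sample of Step 4 has measure at most $\tau$.

*Degenerate runs.* The quantity $\mu(y)$ is a nondecreasing function of $t(y)$. Hence some shifted and scaled copy of $t$ satisfies the linear program. For any solution $\widetilde t$, the set
$$\{y:\mu(y)\le2\tau,\ \widetilde t(y)>-1\}\cup\{y:\mu(y)\ge1-2\tau,\ \widetilde t(y)<1\}$$
misses the sample, so it has measure at most $\tau$. Therefore $\Pr[f(x)\widetilde t(x_H)<1]\le\tau+\tau+2\tau$, which implies (8).

*Regular runs: the weights on $T$.* Here $w_T\ne0$, and we scale so that $\|w_T\|=1$. Let $i\in T$ maximize $|w_i|$. The coefficients $\widehat{f_y}(i)$ never have opposite signs, and their average is $\widehat f(i)$. By Lemma 2, an $\Omega(\tau)$ fraction of them have magnitude $\Omega(\tau|w_i|)$. Thus $\lambda^2>|\widehat f(i)|=\Omega(\tau^2|w_i|)$, and $w_T$ is $(\lambda/2)$-regular.

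It follows that $|\mu(y)-\Phi(t(y))|\le\lambda$ for all $y$. In particular $t^*=t(y^*)$ satisfies $(t^*)^2\le2\ln(2/\tau)$.

*Regular runs: calibration.* By Chebyshev's inequality, with probability $0.999$ both $\|w_{T_1}\|^2$ and $\|w_{T_2}\|^2$ are within $10\lambda$ of $1/2$. Both vectors are then $\lambda$-regular. We treat $g_1$; the argument for $g_2$ is the same.

An assignment $z$ to $T_2$ yields a halfspace with unit weight vector $w_{T_1}/\|w_{T_1}\|$ and offset
$$s=(t^*+w_{T_2}\cdot z)/\|w_{T_1}\|.$$
Its estimate in Step 3(a) is within $\nu/2+\lambda$ of $\Phi(s)$. So the restriction qualifies in Step 3(b) whenever $|s-s_0|\le\nu/2$. Conversely, any restriction that qualifies has $|\Phi(s)-\Phi(s_0)|\le2\nu$. It then has $|s-s_0|\le6\nu\le\gamma s_0$, and so is calibrated.

The event $|s-s_0|\le\nu/2$ says that $w_{T_2}\cdot z/\|w_{T_2}\|$ lies in a certain interval. This interval has length at least $\nu/2$, and its points have magnitude at most $1.5|t^*|+1$. The normal density there is $\Omega(\tau^3)$. By Berry–Esseen, the event has probability at least $\Omega(\nu\tau^3)-2\lambda=\Omega(\nu\tau^3)$. Since $k\nu\tau^3\ge L^6$, one of the $k$ trials succeeds with probability $0.999$.

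Applying Lemma 10(2) to $g_1$ and $g_2$, we get, with probability at least $0.98$,
$$\|\omega-w_T\|\le4\gamma+O(\lambda)\le5\gamma.\tag{9}$$

*Regular runs: the fit.* The function $t$ itself satisfies the linear program. For any solution $\widetilde t$, the set $\{y:|\Phi(\widetilde t(y))-\mu(y)|>3\tau\}$ misses the sample, so it has measure at most $\tau$.

Fix $x_H=y$ outside this set. By (9) and Chebyshev's inequality, $|(\omega-w_T)\cdot x_T|\le\tau$ except with probability $25\tau^2\le\tau$. If this bound holds and $f(x)\ell(x)<2$, then $w_T\cdot x_T$ lies within $2\tau$ of the interval with endpoints $-t(y)$ and $-\widetilde t(y)$. By Berry–Esseen, this has probability at most
$$|\Phi(t(y))-\Phi(\widetilde t(y))|+1.6\tau+2\lambda\le5\tau .$$
Adding the three contributions proves (8). The failure probabilities above sum to less than $0.05$.

*Part 3 of Theorem 1.* We may take $q\ge\lambda^{-3}$. Under the hypotheses of part 3, Berry–Esseen gives $|\widehat f(i)|=O(\lambda^3)$ for all $i$, and $\Pr[f=+1]\in[0.1,0.9]$. So $H$ is empty and the run is regular. By (9), $\omega/\|\omega\|$ is within $10\gamma\le\epsilon$ of $w$. ■

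**Lemma 12 (Soundness)** *For every $f$, with probability at least $0.99$, either Algorithm 3 rejects, or all the functions $F_j$ are decodable and the function $\ell$ in (7) satisfies $\Pr_x[f(x)\ell(x)<1]\le\epsilon$.*

**Proof:** Lemma 10(1) makes no assumption on its input, so decodability fails with probability at most $2^{1-L}$. The function $\ell$ is determined before Step 5. In that step, every sampled point with $f(x)\ell(x)<1$ has $f(x)\cdot\mathrm{Eval}(x)<3/2$. If such points have measure greater than $\epsilon$, a Chernoff bound shows that Step 5 rejects with probability at least $0.999$. ■

**Proof of Theorem 1:** Correctness follows from Lemmas 11 and 12 and the description of Eval. Every step of Algorithm 3 makes $\mathrm{poly}(k)$ queries, Eval makes $\mathrm{poly}(k)\log(1/\delta)$ queries, and $k=\mathrm{poly}(\log(n/\eta),1/\epsilon)$.

For the running time, note that $2^L=\mathrm{poly}(n,1/\epsilon,1/\eta)$, so we can enumerate $\mathcal G$. In Algorithm 1, compute the entries of $c^i$ and $R(c^i)$ as multiples of $4^{-L}$. The gap between $0.4r_i$ and $r_{i+1}$ in Lemma 8 absorbs the rounding errors. The partial sums of $c^i\cdot z$ now take only $2^{O(L)}$ values. Dynamic programming therefore computes $\Pr[\mathcal B]$ and the expectation in Step 2(b), and samples from $\mathcal B$, in time $2^{O(L)}$. The linear program in a regular run is feasible with slack $\tau-\lambda$, so its interval endpoints can be rounded as well. ■

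## 5 Applications to testing and learning

### 5.1 Testing arbitrary classes

**Proof of Theorem 2:** In both parts, first repeat the given algorithm a constant number of times to reduce its error to $1/10$.

For part 1, run Prepare, and reject if it rejects. Otherwise run the measurement algorithm, answering its measurements by Eval with $\delta$ a small constant times $1/m$. Except with probability $1/10$, Prepare either rejects a non-halfspace or defines an $\ell$ with $\Pr[|\ell|<1]\le\epsilon$ and $\mathrm{dist}(f,\mathrm{sign}(\ell))\le\epsilon$. In the latter case $\ell$ is a legal input, and the triangle inequality shows that a correct answer for $\ell$ is a correct answer for $f$.

For part 2, let the amplified tester make $m'=O(m)$ queries. Draw $t$ uniformly from $(-1,1)$, and simulate the tester on $f_t=\mathrm{sign}(\ell-t)$. This function is a halfspace within distance $\epsilon$ of $\mathrm{sign}(\ell)$. Answer a query $x$ by comparing $t$ with a measurement of $\ell(x)$ of precision $\eta=2^{-m'}/10$.

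Once its coins are fixed, the tester is a decision tree with fewer than $2^{m'}$ query nodes. With probability at least $9/10$, no node $x$ of the tree has $|\ell(x)-t|\le\eta$. The simulation is then exact. ■

**The dependence on $n$ in Theorem 1.** Ron and Servedio [23, Lemma 14] consider two distributions on halfspaces with $\theta=0$. In the first, the weights are uniform in $\{\pm1\}$. In the second, they are uniform in $\{\pm\sqrt{1/2},\pm\sqrt{3/2}\}$. They show that distinguishing the two takes $\Omega(n^{1/12})$ non-adaptive queries, and hence $\Omega(\log n)$ adaptive ones.

Any algorithm with the guarantees of Theorem 1 distinguishes these distributions. Take $\epsilon$ to be a small constant and $\eta=1/n$. The slope of $\ell$ has norm $\Omega(1)$, because the events $\ell\ge1$ and $\ell\le-1$ both have constant probability. By part 3, it then suffices to compare the magnitudes of $O(1)$ random weights of $\ell$, each obtained from two calls to Eval. So adaptivity is necessary in Theorem 1, and its dependence on $n$ is optimal up to a polynomial.

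### 5.2 Distribution-robust testing

We follow the strategy, proposed in [6], of reconstructing a hypothesis and comparing it with $f$ on samples.

**Proof of Theorem 3:** Run Prepare with parameters $\epsilon/10$ and $\eta=1/4$, and reject if it rejects. Otherwise draw $O(1/\epsilon)$ samples from $\mathcal D$, and call Eval on each with $\delta$ a small constant times $\epsilon$. Mark a sample $x$ if $f(x)\cdot\mathrm{Eval}(x)<1/2$. Accept if at most an $\epsilon/2$ fraction of the samples are marked, and abstain otherwise.

Assume that the conclusions of Theorem 1 hold and that all calls to Eval are accurate. This has probability at least $0.89$ for every $\mathcal D$, because the guarantee for Eval holds at every point. We check the three requirements.

- A halfspace is not rejected, by part 1 of Theorem 1.
- Every $x$ with $f(x)\ne\mathrm{sign}(\ell(x))$ is marked. If $f$ is $\epsilon$-far under $\mathcal D$ from every halfspace, these points have $\mathcal D$-measure greater than $\epsilon$. The tester then accepts with probability at most $0.01$.
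- Every marked point has $f(x)\ell(x)<1$. If $\mathcal D$ is uniform, these points have measure at most $\epsilon/10$. The tester then abstains with probability at most $0.01$. ■

### 5.3 Quantum learning

A quantum membership query applies the map $|x,b\rangle\mapsto|x,\,b\oplus\mathbf 1[f(x)=-1]\rangle$. As in the real-domain algorithm of [17], we use Jordan's gradient estimation [16], with coordinatewise medians as in [14]. Here the decodable functions supply the required phases.

**Proof of Theorem 4:** We may assume $\epsilon\le1/4$. Run Prepare classically with $\eta=1/4$. By Lemmas 11 and 12, with probability at least $0.9$ we obtain an explicit $\widetilde t$ and at most $2k$ decodable functions, such that the function $\ell$ in (7) satisfies $\Pr[f\ell<1]\le\epsilon$. It remains to learn the slope $\omega'\in\mathbb R^m$ of each such function $F$.

Let $B=\lfloor L/2\rfloor$. The seed is fixed, so $P_F$ is computed by a deterministic polynomial-time algorithm with $\mathrm{poly}(k)$ queries. Running this algorithm reversibly, applying a phase, and uncomputing, we prepare the state
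$$2^{-Bm/2}\sum_{N\in\{0,\dots,2^B-1\}^m}e^{2\pi iP_F(N)/20}\,|N\rangle .$$
By Lemma 7(1), up to a global phase this state is within distance $2\sqrt{5000B/L^2}+2^BL\zeta\le0.05$ of the product state
$$\bigotimes_{j=1}^m\Big(2^{-B/2}\sum_{N_j=0}^{2^B-1}e^{2\pi i\,\omega'_jN_j/20}\,|N_j\rangle\Big).$$

Apply the inverse Fourier transform over $\mathbb Z_{2^B}$ to each register and measure. For the product state, register $j$ gives $\omega'_j/20$ modulo $1$ to within $12\cdot2^{-B}$, with probability at least $0.95$ [20, Section 5.2.1]. Since $|\omega'_j|\le6$, this determines $\omega'_j$ to within $O(2^{-B})$. For the actual state, each register therefore succeeds with probability at least $0.9$.

Repeat $O(L)$ times and take coordinatewise medians. With probability $0.99$, this gives every coordinate of every slope to within $O(2^{-B})$. Substituting these estimates into (7) yields an explicit affine function $\widetilde\ell$ with
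$$|\widetilde\ell(x)-\ell(x)|=O(kn2^{-B}/\tau)<1$$
at every point of the cube. Hence $\mathrm{sign}(\widetilde\ell(x))=f(x)$ whenever $f(x)\ell(x)\ge1$, and $\mathrm{sign}(\widetilde\ell)$ is $\epsilon$-close to $f$. ■
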